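# No Way Out of the Minority: First-Order Regret for Contextual Bandits with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allen-Zhu, Bubeck and Li showed that contextual bandits admit regret of order $\sqrt{L^*}$, where $L^*$ is the loss of the best expert. We ask whether this guarantee extends to policy regret when the loss may also depend on the previous action. It does not. With $K$ arms, $N$ experts ($N$ polynomially large) and $L^*=0$, the minimax regret is $\Theta(\min\{T,K\sqrt{T\ln N}\})$. If the contexts are i.i.d., it is $\exp\sqrt{2\ln(K-1)\ln T}$, up to factors polynomial in $K$, $\ln T$ and $\ln N$. If the memory is erased every $H$ rounds and $K\ge3$, a first-order bound holds again, but $K$ must be replaced by $(K-1)^H$. This last bound is tight for every $L^*$. The lower bounds apply to all algorithms.

## 1 Introduction

We study contextual bandits in which an action can affect the next round. There are $K\ge2$ arms, a set $E$ of $N\ge2$ experts, and a horizon $T\ge2$. Before the game, the adversary fixes, possibly at random, advice $\xi_t^e\in[K]$ and loss functions $\ell_t:[K]^2\to[0,1]$. In round $t=1,\dots,T$:

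- The player sees the advice vector $\xi_t=(\xi_t^e)_{e\in E}$.
- The player chooses an arm $a_t$, possibly at random.
- The player pays $\ell_t(a_{t-1},a_t)$ and observes no other value of $\ell_t$.

We set $a_0=\xi_0^e=1$. A pair of consecutive arms is an *edge*, and expert $e$ *uses* the edge $(\xi^e_{t-1},\xi^e_t)$ in round $t$. Performance is measured by the policy regret of Arora, Dekel and Tewari [5]:
$$
R_T=\mathbb E\sum_{t=1}^T\ell_t(a_{t-1},a_t)-L^*,\qquad L^*=\min_{e\in E}\mathbb E\sum_{t=1}^T\ell_t(\xi^e_{t-1},\xi^e_t).
$$

When $\ell_t$ ignores its first argument, this is the problem of Auer et al. [6]. For that problem, Allen-Zhu, Bubeck and Li [3] answered a question of Agarwal et al. [2] with the algorithm MYGA, whose regret is $O(\sqrt{KL^*\ln(NT)}+K\ln(NT))$. Oracle-efficient first-order bounds followed under stochastic assumptions [10, 15]. MYGA allows the adversary to react to past actions, but it charges the experts for losses produced by the player's history. Policy regret charges each expert for its own history.

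One might expect some first-order bound to survive this change. With full information one does, because exponential weights can absorb a unit cost for each change of expert [7]. With constant experts and $L^*=0$, trying the arms in turn costs at most $2K$. The $\tilde\Omega(T^{2/3})$ lower bound for switching costs [9] has $L^*=\Theta(T)$, so it leaves room for a bound such as $(L^*)^{2/3}$. Our first result rules out every bound of the form $f(K,L^*)\operatorname{polylog}(NT)$.

**Theorem 1.1.** *Some algorithm has $R_T=O(K\sqrt{T\ln N})$ whenever $L^*=0$. Conversely, if $T$ exceeds an absolute constant and $N\ge(KT)^{20}$, then every algorithm has*
$$R_T=\Omega\big(\min\{T,K\sqrt{T\ln N}\}\big)$$
*on some instance with $L^*=0$. Two arms and at most $\sqrt T$ experts suffice to force $\Omega(\sqrt T)$.*

The obstruction weakens, but remains, for random contexts. Call the advice *i.i.d.* if each $\xi_t$ is drawn from one fixed distribution, independently of all earlier advice and losses.

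**Theorem 1.2.** *Let $\rho=\exp\sqrt{2\ln(K-1)\ln T}$. For i.i.d. advice with an unknown distribution and $L^*=0$, some algorithm has*
$$R_T=O\big(\rho\,K^4\ln^3T\,\ln N\big).$$
*Conversely, if $K\ge3$, $T\ge81K^6$ and $N\ge\rho$, then every algorithm has $R_T=\Omega\big(\rho/(K^2\sqrt{\ln T})\big)$ on some such instance, even if it knows the distribution.*

Thus two arms allow polylogarithmic regret and three do not. Finally, say that the losses *restart every $H$ rounds* if $\ell_t$ ignores its first argument whenever $H$ divides $t-1$. The case $H=1$ is the memoryless problem.

**Theorem 1.3.** *Let $K\ge3$, $\kappa=(K-1)^H$ and $L\ge0$. On instances that restart every $H$ rounds and have $L^*\le L$, some algorithm has*
$$R_T=O\big(\sqrt{\kappa L\ln N}+\kappa\ln N\big).$$
*If $\kappa\ge50$, $N\ge\kappa^{10}$ and $T\ge H\kappa(L+\kappa\ln N)$, this is optimal up to an absolute constant.*

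The exponential factor is specific to first-order bounds, since regret $O(K\sqrt{HT\ln N})$ is easy to obtain (Remark 7.2). It also contrasts with the polynomial small-loss bounds for tabular MDPs without contexts [13]. Without restarts, we do not determine the minimax regret for $L^*>0$.

The closest earlier result is Marinov's $\Omega(\min\{N,\sqrt T\})$ lower bound at $L^*=0$ for memoryless players that commit to a mixture of experts before seeing the context [15, Theorem 1]; see also the partial negative results in [2]. As in [15], our experts err rarely and one at a time. In that instance a majority vote pays nothing. Our constructions use memory to defeat every player.

## 2 Adversary Description

Call a positive loss a *mistake*. Without memory, the case $L^*=0$ is solved by halving [14]: play the most popular arm, so that each mistake discredits a $1/K$ fraction of the surviving experts. With memory, a mistake discredits only the experts on the player's edge. We give two ways to force the player onto an edge that almost no expert uses.

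### 2.1 The crossing

**Definition 2.1.** Let $A=\{1,\dots,\lfloor K/2\rfloor\}$ and $A'=[K]\setminus A$. A *crossing of width $W$* is a block of rounds numbered $0,\dots,W$. Each expert has a label $(j,a,a')\in[W]\times A\times A'$. It advises $a$ before round $j$ and $a'$ from round $j$ on. We identify this label with the edge $(a,a')$ of round $j$ and call that edge a *bridge*.

Playing in $A'$ in round $0$, or in $A$ in round $W$, costs $1$. The losses of bridges will be specified later. All other losses are $0$.

Each expert pays only for its own bridge. A player who takes no bridge pays at least $1$.

**Example 2.2.** For $K=2$ and $W=3$, the three labels give the advice sequences $1222$, $1122$ and $1112$. The majority vote plays $1122$. Each of its arms has majority support, but its bridge belongs to a single label.

### 2.2 The funnel

A crossing needs $W$ rounds to isolate a $1/W$ fraction of the experts. With a third arm, $O(\ln W)$ rounds suffice. The construction is a variant of the combination locks used in reinforcement learning, for example in [12]. From now on, $b=K-1$.

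**Definition 2.3.** Give each expert a label $\sigma\in[b]^k$. A *context* is a word $v\in[b]^j$ with $0\le j<k$. In context $v$, the expert advises $\sigma_{j+1}$ if $v$ is a prefix of $\sigma$, and arm $K$ otherwise. The *funnel with target* $z\in[b]^k$ is a block of rounds $1,\dots,k$ in which round $j$ has context $z_1\cdots z_{j-1}$.

A sequence of arms $a_1,\dots,a_k$ makes a *legal* move in round $j$ if
$$a_j\in[b]\iff\big(j=1\ \text{ or }\ a_{j-1}=z_{j-1}\big).$$
Its *guess* is the word $g\in[b]^k$ with $g_j=\min\{a_j,b\}$.

**Example 2.4.** For $K=3$, $k=3$ and $z=211$, the advice is as follows.

| label | 111 | 112 | 121 | 122 | 211 | 212 | 221 | 222 |
|---|---|---|---|---|---|---|---|---|
| round 1 | 1 | 1 | 1 | 1 | 2 | 2 | 2 | 2 |
| round 2 | 3 | 3 | 3 | 3 | 1 | 1 | 2 | 2 |
| round 3 | 3 | 3 | 3 | 3 | 1 | 2 | 3 | 3 |

**Lemma 2.5.** *Experts make only legal moves. A sequence of legal moves has $a_k\in[b]$ if and only if $g_j=z_j$ for all $j<k$, and in that case $a_j=g_j$ for all $j\le k$.*

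*Proof.* For $j\ge2$, an expert advises $z_{j-1}$ in round $j-1$ exactly when its label begins with $z_1\cdots z_{j-1}$. This is also exactly when it advises an arm of $[b]$ in round $j$.

Now take a legal sequence. If $g_j=z_j$ for all $j<k$, induction from $a_1\in[b]$ shows that every $a_j$ lies in $[b]$. Conversely, $a_k\in[b]$ forces $a_{k-1}=z_{k-1}\in[b]$, and so on backwards. ∎

## 3 Preliminaries

We need two lemmas about finding a hidden expert. The first is a standard coupling.

**Lemma 3.1.** *Take a possibly random "null" instance with losses in $\{0,1\}$, in which some edges of loss $1$ are tagged with one expert each. Obtain instance $e$ by changing the losses tagged $e$ to $0$. If the player pays at least $\lfloor N/2\rfloor$ on the null instance with probability $\pi$, then its expected loss on some instance $e$ is at least $\frac\pi2\lfloor N/2\rfloor$.*

*Proof.* Use the same randomness in all instances. The plays on instance $e$ and on the null instance agree until an edge tagged $e$ is taken. The first $\lfloor N/2\rfloor$ mistakes of the null play involve at most $N/2$ tags. So for at least half of the experts $e$, the same mistakes occur on instance $e$. Average over $e$. ∎

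The second lemma gives the sharp dependence on $\ln N$. Hiding an expert among freshly randomized advice is a known device; see [8, 11].

**Definition 3.2.** The *search game* has $D\ge2$ labels, $n$ stages and a gap $\Delta\in(0,\frac12]$. A hidden expert $e^*$ is drawn uniformly. In stage $r$, every expert gets an independent uniform label $\sigma_r(e)$. Every label $i$ then gets an independent bit $X_r(i)$ of mean $\frac12-\Delta\mathbf 1\{i=\sigma_r(e^*)\}$.

The searcher sees the labels. It then adaptively *opens* a set $O_r$ of labels, one at a time, and sees their bits. Stage $r$ is a *hit* if $\sigma_r(e^*)\in O_r$. Write $m=\mathbb E\sum_r|O_r|$.

**Lemma 3.3.** *Let $N\ge D^{10}$. For every searcher there is a random $\tau\in[n]\cup\{\infty\}$ such that the event $\{\tau<r\}$ is determined by $e^*$ and the first $r-1$ stages, and*
$$
s:=\sum_{r=1}^n\mathbb P(\text{stage }r\text{ is a hit},\ r\le\tau)\le\frac{2m}D+\frac{2n}{D^2},\qquad \mathbb P(\tau\le n)\le\frac{8\Delta^2s+1}{\ln N}.
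$$

*Proof.* Let $\mathbb P_e$ be the law of the searcher's history when $e^*=e$, and $\mathbb P_0$ its law when all bits are fair. Let $Z_r(e)$ be the likelihood ratio $d\mathbb P_e/d\mathbb P_0$ after $r$ stages. Set $\tau_e=\min\{r:Z_r(e)>\sqrt N\}$ and $\tau=\tau_{e^*}$.

Fix a stage $r$, the earlier history and the current labels. Let $f(i)$ be the expectation of $\mathbf 1\{\text{hit}\}-2|O_r|/D$ when the biased label is $i$. Then $|f(i)|\le2$, and we claim that $\sum_if(i)\le0$.

To see this, suppose that on fair bits the searcher opens $i_1,\dots,i_d$. Couple this with the play in which $i$ is biased, so that the two agree until $i$ is opened. Exactly $d$ values of $i$ give a hit. The number of openings, summed over $i$, is at least $d(d+1)/2+(D-d)d\ge Dd/2$. The claim follows.

Put
$$u(e)=\tfrac1NZ_{r-1}(e)\mathbf 1\{r\le\tau_e\},\qquad U=\sum_eu(e),\qquad U_i=\sum_{e:\,\sigma_r(e)=i}u(e).$$
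We have $u(e)\le N^{-1/2}$ and $\mathbb E_0U\le1$. Given the earlier history, $U_i$ has mean $U/D$ and variance at most $U/(D\sqrt N)$. Hence
$$
\mathbb E\Big[\Big(\mathbf 1\{\text{hit}\}-\frac{2|O_r|}D\Big)\mathbf 1\{r\le\tau\}\Big]=\mathbb E_0\sum_iU_if(i)\le2\,\mathbb E_0\sum_i\Big|U_i-\frac UD\Big|\le\frac{2\sqrt D}{N^{1/4}}\le\frac2{D^2}.
$$
Summing over $r$ gives the first bound.

For the second, let $Z=Z_{\min\{\tau_e,n\}}(e)$. Under $\mathbb P_e$, each hit adds $\mathrm{kl}(\frac12-\Delta,\frac12)\le4\Delta^2$ in expectation to the log-likelihood ratio, and nothing else changes it. So the average over $e$ of $\mathbb E_e\ln Z$ is at most $4\Delta^2s$. On the other hand,
$$\mathbb E_e\ln Z\ge\tfrac12\ln N\cdot\mathbb P_e(\tau_e\le n)-\mathbb E_0\big[Z\ln(1/Z)\mathbf 1\{Z<1\}\big],$$
and the last expectation is at most $\frac12$. Average over $e$. ∎

## 4 Proof of the 2-Armed Case

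We first prove the last sentence of Theorem 1.1, which contains the main idea.

Let $K=2$ and $N=\lfloor\sqrt T\rfloor-1$. Play $N$ crossings of width $N$, always giving expert $j$ the label $(j,1,2)$. This takes $N(N+1)\le T$ rounds. Here and below, leftover rounds have zero loss.

In the null instance, every bridge has loss $1$ and is tagged with its expert. The player then pays at least $1$ in each crossing, whether or not it takes a bridge. On instance $e$, expert $e$ pays nothing. Lemma 3.1 gives an instance with
$$L^*=0\qquad\text{and}\qquad R_T\ge\tfrac12\lfloor N/2\rfloor=\Omega(\sqrt T).$$

This holds even though the player knows all the advice in advance. The example also shows why truncation cannot help. MYGA moves probability from minority arms to majority arms, but here every route from arm $1$ to arm $2$ contains an edge used by just one expert.

## 5 Proof of Theorem 1.1

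### 5.1 The lower bound

Let $q=|A||A'|=\lfloor K^2/4\rfloor$, and set
$$W=50\Big\lceil\sqrt{T/(q\ln N)}\Big\rceil,\qquad D=qW,\qquad n=\Big\lfloor\frac T{W+1}\Big\rfloor.$$
For $T$ above an absolute constant,
$$50\le D\le(KT)^2,\qquad n\le\frac{D\ln N}{2500},\qquad n=\Omega\big(\min\{T,K\sqrt{T\ln N}\}\big).$$
In particular $N\ge D^{10}$ and $\ln N\ge39$.

Play $n$ crossings of width $W$. In crossing $r$, take the labels and bridge losses from stage $r$ of the search game with $\Delta=\frac12$. Then $e^*$ pays nothing. Any player defines a searcher, which opens the bridges that the player takes.

Let $s'\le n$ be the expected total number of hits. A bridge other than that of $e^*$ costs $\frac12$ in expectation, and taking no bridge costs at least $1$. So the player's expected loss is at least
$$\tfrac12\big(\max\{m,n\}-s'\big).$$
If $m\ge2n$, this is at least $n/2$. Otherwise, Lemma 3.3 gives $s\le5n/D\le n/10$ and
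$$\mathbb P(\tau\le n)\le\frac{10n/D+1}{\ln N}\le\frac1{10}.$$
Then $s'\le s+n\,\mathbb P(\tau\le n)\le n/5$. In both cases the expected loss is at least $2n/5$, and the same holds for some fixed value of $e^*$. ∎

### 5.2 The upper bound

Keep a set $V$ of surviving experts, initially $E$, and play in phases. In each phase, follow an expert drawn uniformly from $V$. Ignore the loss of the phase's first round. At the first mistake after that, delete from $V$ all experts using the edge just played, and end the phase. Each phase costs at most $2$, and an expert with zero loss is never deleted.

Condition on the adversary's choices, and set $x=\sqrt{\ln N/(2K^2T)}$ and $d=1/(2K^2x)$. Call an edge *rare* if at most a fraction $x$ of $V$ uses it. There are $K^2$ edges per round, so at most half of $V$ uses a rare edge in the next $\lfloor d\rfloor$ rounds. Hence, given the past, with probability at least $\frac12$ a phase has one of these properties:

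- It is the last phase.
- It lasts more than $d$ rounds.
- It deletes more than a fraction $x$ of $V$.

At most $1+T/d+(\ln N)/x$ phases have one of them, so the expected number of phases is at most twice that. This gives $R_T\le4+8K\sqrt{2T\ln N}$. ∎

## 6 Proof of Theorem 1.2

Independent contexts are unlikely to line up into a wide crossing. They do form a funnel of depth $k$ with probability roughly $b^{-k^2/2}$. Setting this equal to $1/T$ gives $b^k=\rho$.

### 6.1 The lower bound

Let $k$ be the largest integer with $k^{k+1}b^{k(k+1)/2}\le T$. Then $k\ge3$ and $b^k\le\rho$. Since extra experts can be duplicates, we may take $E=[b]^k$ and $N=b^k\ge8$, each expert being its own label.

Draw each context $v_t$ independently, by choosing a uniform length in $\{0,\dots,k-1\}$ and then a uniform word of that length. The null instance gives loss $1$ to two kinds of edges $(a,a')$, and loss $0$ to the rest:

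- Edges that no expert uses. These are untagged.
- Used edges with $|v_t|=k-1$ and $a'\in[b]$. Such an edge is tagged with its only user, the word $v_ta'$.

Expert $e$ pays nothing on instance $e$.

Divide time into blocks of $k$ rounds, and let $g$ be the player's guess in a block. Call the block a *trap* if its $j$-th context is $g_1\cdots g_{j-1}$ for every $j\in[k]$. Given the past, this has probability exactly
$$p=\prod_{j=0}^{k-1}\frac1{kb^j}=k^{-k}b^{-k(k-1)/2}.$$
A trap is a funnel whose target is the player's own guess. By Lemma 2.5, the player either makes an illegal move, whose edge no expert uses, or ends with an arm in $[b]$. On the null instance it makes a mistake in both cases.

There are at least $N/p=k^kb^{k(k+1)/2}$ blocks. The number of traps among the first $N/p$ is binomial with mean $N$. By Chebyshev's inequality it is at least $N/2$ with probability at least $1-4/N\ge\frac12$. Lemma 3.1 gives $R_T\ge\frac14\lfloor N/2\rfloor\ge b^k/10$ on some instance.

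Finally, the maximality of $k$ gives $\frac12(k+2)^2\ln b+(k+2)\ln(k+1)>\ln T$. Therefore
$$\big((k+2)\ln b+\ln(k+1)\big)^2>2\ln b\,\ln T,$$
that is, $b^k>\rho/(b^2(k+1))$. Since $k=O(\sqrt{\ln T})$, the lower bound follows. ∎

### 6.2 The algorithm

The player follows the experts who agreed with it in the previous round, and rejoins the heaviest arm whenever enough of them do. This can fail if those experts are usually isolated. Since the player does not know who they are, it lowers their weight after each failure.

Now let $k$ be the least integer $k\geq 1$ with $2^kb^{k^2/2}\ge T$, and set
$$\delta=\frac1{K+k},\qquad\beta=\frac b{1-\delta},\qquad\Lambda=8kK\ln(1+T),\qquad y=\frac1{4K\Lambda\beta^k}.$$
Then $1\le\beta\le K$, $k=O(\ln T)$ and $\beta^k\le3b^k\le3b\rho$. Consequently,
$$\frac1{\delta y}=O(\rho K^4\ln^3T).\tag{6.1}$$
We assume $1/y\le T$, since otherwise the claimed bound is trivial.

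The algorithm keeps a set $V$ of survivors, initially $E$. A *phase* starts with $w$ equal to the uniform distribution on $V$. It consists of *runs*, and ends once the total weight drops below $\frac12$. The weights are constant during a run. Write
$$S_t=\{e:\xi^e_t=a_t\},\qquad\mu_t=w(S_t).$$
The *heaviest* arm of a round is one advised by the largest weight, which is at least $1/(2K)$. A run proceeds as follows.

1. In its first round, play the heaviest arm and ignore the loss.
2. In each later round $t$, play the heaviest arm if it is advised by experts in $S_{t-1}$ of total weight at least $\delta\mu_{t-1}$. Otherwise play, among the other $b$ arms, one that receives the most weight from $S_{t-1}$.
3. If that round is a mistake, delete all users of the played edge from $V$, set their weights to $0$, and end the run.
4. Otherwise, if $\mu_t<y$, declare a *fall*, end the run, and update
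$$w(e)\leftarrow w(e)\Big(1-\sum_{j=1}^k\frac{y\,\mathbf 1\{e\in S_{t-j}\}}{k\,\mu_{t-j}}\Big).\tag{6.2}$$

### 6.3 Properties of a run

**Lemma 6.1.** *If a fall occurs in round $t$, then rounds $t-k,\dots,t$ lie in one run, and $\mu_{t-j}<y\beta^j$ for $0\le j\le k$. Update (6.2) keeps the weights nonnegative and removes total weight $y$. Step 3 removes weight at least $\delta y$.*

*Proof.* Suppose $\mu_r<1/(2K)$. Then the heaviest arm was not played in round $r$, so $r$ is not the first round of its run, and
$$\mu_r\ge w(S_{r-1}\cap S_r)\ge\mu_{r-1}/\beta.\tag{6.3}$$
Since $y\beta^k\le1/(2K)$, the first claim follows by backward induction.

The run did not end before round $t$, so $\mu_{t-j}\ge y$ for $1\le j\le k$. Each term of (6.2) is therefore at most $1/k$, and removes total weight $y/k$.

In either case of Step 2, the played edge has weight at least $\delta\mu_{t-1}\ge\delta y$, because $1/\beta\ge\delta$. ∎

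To count falls we use a logarithmic potential of the kind used in [1]. For a fresh advice vector $\xi$, let $w_\xi(a)$ be the weight advising arm $a$, and define
$$\Phi(w)=\mathbb E_\xi\sum_{a=1}^K\ln\big(y+w_\xi(a)\big),\qquad\psi(e)=\frac{\partial\Phi}{\partial w(e)}=\mathbb E_\xi\frac1{y+w_\xi(\xi^e)}.$$
Call round $t$ *isolated* if the $w$-average of $\psi$ over $S_t$ exceeds $\Lambda$. Call a fall in round $t$ *explained* if one of the rounds $t-k,\dots,t-1$ is isolated. These notions appear only in the analysis.

**Lemma 6.2.** *In each phase, explained falls remove total weight at most $\frac18$.*

*Proof.* The function $\Phi$ is concave and nondecreasing in $w$. By concavity, an explained fall lowers it by at least $y\Lambda/k$, while removing weight $y$. During a phase $\Phi$ never increases, and it drops by at most $K\ln(1+1/y)\le K\ln(1+T)$. The weight removed is thus at most $kK\ln(1+T)/\Lambda=\frac18$. ∎

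**Lemma 6.3.** *Given the history at the start of a phase, the expected number of unexplained falls in it is at most $1$.*

*Proof.* Suppose round $r-1$ is not isolated and does not end its run. Let $y\le x\le1/(2K)$. If $\mu_r<x$, then by (6.3) at least a $1/K$ fraction of the weight of $S_{r-1}$ advises an arm of weight below $x$. In that case, the $w$-average over $S_{r-1}$ of $1/(y+w_{\xi_r}(\xi_r^e))$ is at least $1/(2Kx)$. The conditional expectation of this average is at most $\Lambda$. By Markov's inequality,
$$\mathbb P(\mu_r<x\mid\text{history through round }r-1)\le2K\Lambda x.$$
Apply this successively with $r=t-j$ and $x=y\beta^j$, for $j=0,\dots,k-1$. By Lemma 6.1, an unexplained fall in round $t$ has probability at most
$$\prod_{j=0}^{k-1}2K\Lambda y\beta^j=2^{-k}\beta^{-k(k+1)/2}\le\frac1T.$$
Sum over $t$. ∎

### 6.4 Completing the proof

A run costs at most $2$. By Lemma 6.1, a phase contains at most $1+1/(\delta y)$ runs.

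Call a phase *good* if falls remove weight at most $\frac14$ in it. Since $y\le\frac1{16}$, Lemmas 6.2 and 6.3 and Markov's inequality show that each phase is good with conditional probability at least $\frac12$. In a completed good phase, Step 3 removes weight at least $\frac14$, and so deletes at least a quarter of $V$.

An expert with zero loss is never deleted, so there are at most $1+\log_{4/3}N$ good phases. The expected number of phases is at most twice that. Thus $R_T=O(\ln N/(\delta y))$, and (6.1) finishes the proof. ∎

## 7 Proof of Theorem 1.3

Call each block of $H$ rounds between restarts an *episode*, and number its rounds $h=1,\dots,H$.

### 7.1 The lower bound

Set
$$D=\kappa,\quad M_0=\Big\lfloor\frac{D\ln N}{50}\Big\rfloor,\quad M=\max\{M_0,\lceil L\rceil\},\quad\Delta=\frac12\sqrt{\frac{M_0}M},\quad n=DM.$$
Then $nH\le T$. Episode $r\le n$ is a funnel of depth $H$ with a fresh uniform target $z$. Its labels come from stage $r$ of the search game. An illegal move costs $1$. The *marked* edge $(z_{H-1},z_H)$ of round $H$ costs $X_r(z)$; when $H=1$, we mark the arm $z_1$. All other losses are $0$.

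An expert uses the marked edge exactly when its label is $z$. So the expected total loss of $e^*$ is $M(\frac12-\Delta)$. This is $0$ if $M=M_0$, and at most $L$ otherwise.

A player defines a searcher, which draws $z$ itself and opens label $z$ if the player takes the marked edge. Each letter $z_h$ is independent of everything seen before $a_h$ is chosen. Thus, given $e^*$, the labels and the earlier episodes, the player's guess satisfies
$$\mathbb P(g=z)=1/D.\tag{7.1}$$

Let $J_r$ indicate that the player makes an illegal move in episode $r$, and put $J=\sum_r\mathbb EJ_r$. If $J_r=0$, Lemma 2.5 shows that the player takes the marked edge exactly when $g=z$. Hence $m\le M+J$, and in every case the loss of the episode is at least
$$X_r(z)\mathbf 1\{g=z\}+J_r\big(1-X_r(z)\big).$$
All arms of the episode are chosen before $X_r(z)$ can be seen. So the expected regret $R$ against $e^*$ satisfies
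$$R\ge\Delta\sum_{r=1}^n\Big(\frac1D-\mathbb P\big(g=z=\sigma_r(e^*)\big)\Big)+\frac J2.\tag{7.2}$$
Every summand is nonnegative by (7.1). If $J\ge M$, we get $R\ge M/2\ge\Delta M$.

Suppose instead that $J<M$. Lemma 3.3 gives
$$s\le\frac{6M}D\le0.12M,\qquad\mathbb P(\tau\le n)\le\frac{12M_0/D+1}{\ln N}\le0.27.$$
If $g=z=\sigma_r(e^*)$, then either $J_r=1$ or stage $r$ is a hit. Using (7.1) on the event $\{\tau<r\}$, we obtain
$$\sum_r\mathbb P\big(g=z=\sigma_r(e^*)\big)\le J+s+M\,\mathbb P(\tau\le n)\le J+M/2.$$
Since $\Delta\le\frac12$, (7.2) gives $R\ge\Delta M/2$.

In both cases $R\ge\frac14\sqrt{M_0M}=\Omega(\sqrt{\kappa L\ln N}+\kappa\ln N)$. The same holds for some fixed value of $e^*$. ∎

### 7.2 Truncating ahead of time

As in [3, 4], we run exponential weights and refuse to play options of small weight. As in [15], the cutoff is continuous. The additional difficulty is that later advice in the episode is still unknown. The player must therefore avoid any minority that could later be split into rare edges.

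Let $0<\eta\le1/(72\kappa)$, and define
$$\lambda_h=\tfrac13\big(\tfrac23\big)^{H-h},\qquad\gamma_h=\frac\eta{\lambda_h},\qquad\theta_h=\eta\Big(9b^{H-h}-6\big(\tfrac32\big)^{H-h}\Big).$$
Since $b\ge2$,
$$\sum_{h=1}^H\lambda_h\le1,\qquad\theta_h\ge\gamma_h,\qquad\theta_{h-1}\ge b\theta_h+\gamma_h.\tag{7.3}$$
Put $c_0=1-\theta_0$ and $c_h=c_{h-1}(1-K\theta_h)$. Then
$$c_H\ge1-\theta_0-K\sum_{h=1}^H\theta_h\ge1-36\eta\kappa\ge\tfrac12.$$

Fix a distribution $w$ on the experts for the episode. Let $\zeta_h(a,a')$ and $\zeta_h(a')$ be the weights of an edge and of an arm in round $h$. Because of the restart, we may regard the player and all experts as starting from arm $1$.

In round $h$, let $a^\star$ be an arm of largest weight. From arm $a$, the player moves to $a'$ with probability proportional to
$$u_h(a,a')=\begin{cases}(\zeta_h(a,a')-\gamma_h)_+&\text{if }a'=a^\star,\\(\zeta_h(a,a')-\theta_h)_+&\text{otherwise.}\end{cases}$$
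Let $p_h(a,a')$ and $p_h(a')$ be the resulting edge and arm probabilities, given $w$ and the adversary's choices. The player can compute them from the advice.

**Lemma 7.1.** *This rule is well defined, and*
$$c_h\,p_h(a')\le(\zeta_h(a')-\theta_h)_+,\qquad c_H\,p_h(a,a')\le(\zeta_h(a,a')-\gamma_h)_+.$$

*Proof.* The first inequality holds for $h=0$. Assume it for $h-1$. By (7.3),
$$\sum_{a'}u_h(a,a')\ge(\zeta_{h-1}(a)-\theta_{h-1})_+\ge c_{h-1}p_{h-1}(a).$$
So the rule is defined at every arm the player can occupy, and $c_{h-1}p_h(a,a')\le u_h(a,a')$. This gives the second inequality.

For $a'\ne a^\star$, summing over $a$ gives the first inequality. For $a^\star$ we have $\zeta_h(a^\star)\ge1/K$, and therefore
$$c_hp_h(a^\star)\le(1-K\theta_h)\zeta_h(a^\star)\le\zeta_h(a^\star)-\theta_h.\qquad∎$$

### 7.3 Completing the proof

Pad the last episode with rounds of zero loss. Set $\tilde\ell_h=\ell_h/p_h$ on the edge played in round $h$, and $\tilde\ell_h=0$ on the other edges. Write $\tilde\ell_h(e)$ for its value on the edge used by $e$.

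Start with unit weights. After each episode, multiply the weight of $e$ by $\exp(-\eta\sum_h\tilde\ell_h(e))$, and let $w$ be the normalized weights. By convexity and $\eta=\lambda_h\gamma_h$, an episode multiplies the total weight by a factor
$$F\le1-\sum_h\lambda_h\sum_{a,a'}\zeta_h(a,a')\Big(1-\exp\big(-\gamma_h\tilde\ell_h(a,a')\big)\Big).$$

Fix a round and an edge with $p>0$, and drop the indices. Lemma 7.1 gives $\zeta\ge c_H(p+\gamma)$. Using $1-\exp(-x)\ge x/(1+x)$,
$$\zeta\,\mathbb E\big[1-\exp(-\gamma\tilde\ell)\big]\ge\zeta\,\frac{p\gamma\ell}{p+\gamma}\ge c_H\gamma\,p\,\ell.$$
Thus $\mathbb E\ln F$ is at most $-\eta c_H$ times the player's expected loss in the episode.

Since $\mathbb E\tilde\ell_h\le\ell_h$ on every edge, the sum of $\mathbb E\ln F$ over all episodes is at least $-\eta L^*-\ln N$. It follows that
$$(1-36\eta\kappa)(L^*+R_T)\le L^*+\frac{\ln N}\eta,\qquad\text{so}\qquad R_T\le72\eta\kappa L+\frac{2\ln N}\eta.$$
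Taking $\eta=\min\{1/(72\kappa),\sqrt{\ln N/(\kappa L)}\}$ proves the theorem. ∎

**Remark 7.2.** Suppose the player instead follows one expert drawn from $w$ for the whole episode. Then $p_h=\zeta_h$, and Cauchy–Schwarz gives $\sum_ew(e)\,\mathbb E(\sum_h\tilde\ell_h(e))^2\le H^2K^2$. For $T\ge H$, the usual exponential-weights bound yields
$$R_T\le\frac{\ln N}\eta+\frac\eta2\Big\lceil\frac TH\Big\rceil H^2K^2=O\big(K\sqrt{HT\ln N}\big)$$
for the best $\eta$. At $T=\lceil H\kappa(L+\kappa\ln N)\rceil$, the lower bound of Theorem 1.3 is $\Omega(\sqrt{T\ln N/H})$. At that horizon, a small $L^*$ improves on the worst-case bound by a factor of at most $O(KH)$, even when $L^*=0$.

## References

[1] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li and R. Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. ICML, 2014.

[2] A. Agarwal, A. Krishnamurthy, J. Langford, H. Luo and R. Schapire. Open problem: first-order regret bounds for contextual bandits. COLT, 2017.

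[3] Z. Allen-Zhu, S. Bubeck and Y. Li. Make the minority great again: first-order regret bound for contextual bandits. ICML, 2018.

[4] C. Allenberg, P. Auer, L. Györfi and G. Ottucsák. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. ALT, 2006.

[5] R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.

[6] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.

[7] A. Blum and C. Burch. On-line learning and the metrical task system problem. Machine Learning, 2000.

[8] Z. Chase, S. Ito and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257.

[9] O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.

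[10] D. Foster and A. Krishnamurthy. Efficient first-order contextual bandits: prediction, allocation, and triangular discrimination. NeurIPS, 2021.

[11] S. Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. NeurIPS, 2024.

[12] A. Krishnamurthy, A. Agarwal and J. Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.

[13] C.-W. Lee, H. Luo, C.-Y. Wei and M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS, 2020.

[14] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning, 1988.

[15] T. V. Marinov. Oracle-efficient first-order regret bounds for general agnostic contextual bandits. arXiv:2612.44162.
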